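\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Identifying local shifts between two convex regression surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If two convex regression functions differ by a horizontal and a vertical shift, the inverses of their gradients differ by a constant. We determine how well this difference can be estimated, and tested for constancy, for convex Lipschitz functions in any dimension $d$. No differentiability is assumed. An estimator without a bandwidth attains the local minimax bound at every function and every slope, up to a constant factor. In particular, it locates the minimizer of each multivariate convex regression function optimally. The minimax $L^2$ rate is $n^{-1/(2d+3)}$ for the inverse gradient and $n^{-1/(d+5)}$ for the gradient itself. The minimax separation rate for the shift hypothesis, measured through the inverse gradients, is $n^{-2/9}$ for curves and $n^{-(6d+5)/(2(2d+3)(3d+2))}$ for $d\ge2$. Upper and lower bounds match without logarithmic factors. The errors may be arbitrarily dependent and non-stationary, provided that they are independent of the random design.
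\end{abstract}

\section{Introduction}

Shape invariant modelling starts from the question whether two groups share one regression function up to a translation. Let
\begin{equation}\label{model}
Y_{i,s}=m_s(X_{i,s})+e_{i,s},\qquad i=1,\dots,n,\quad s=1,2,
\end{equation}
with $d$-dimensional predictors, and consider the relation $m_1(x)=m_2(x+c)+b$ with unknown $c$ and $b$. Inference for such relations has a long history [see H\"ardle and Marron (1990) and Collier and Dalalyan (2015)]. For periodic curves in a Sobolev ball, Collier (2012) found the minimax separation rate up to a logarithmic factor.

Dette, Dhar and Wu (2019) observed that convex curves can be compared by matching their slopes. Let $\tau(p)$ be the difference of the points at which $m_2$ and $m_1$ have slope $p$. We call $\tau$ the \emph{local shift}; it is a regression analogue of the shift function of Doksum (1974). It is constant under the shift model, and otherwise shows where and by how much the model fails. For $d=1$, Dette, Dhar and Wu base a plot and a test on a kernel estimate of $\tau'$. Their theory needs Lipschitz continuous second derivatives and two bandwidths for each curve, and it makes no claim of optimality. The examples that motivate convexity, such as cost and production functions, usually have several arguments and may have kinks. This raises the question of what can be learned about $\tau$ from convexity alone. The known rate $n^{-2/(d+4)}$ for the regression function [see Han and Wellner (2016), Kur and Putterman (2022)] does not answer it, since a large set of slopes may be attained on a set of very small volume.

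Our first contribution is an estimator of the inverse gradient that is optimal at each individual function and slope, in the sense of Cai and Low (2015). At slope zero this is the problem of locating a minimizer. It was solved for $d=1$ by Cai, Chen and Zhu (2024), whose work is the closest to this part of ours. We are not aware of a corresponding result for general convex functions of several variables. Our estimator repeatedly shrinks and rescales a convex set. This idea comes from their localization step and from derivative-free convex optimization [see Agarwal et al.\ (2013)], where the design is chosen sequentially rather than given.

The second contribution is the exact order of the minimax risk for estimating $\tau$, and of the minimax separation for testing the shift model in terms of $\tau$. For curves, convexity gives the exponents $1/5$ and $2/9$ that are familiar from inference on the derivative of a function with bounded second derivative. For surfaces the exponents are different, because a narrow valley can carry a fixed proportion of all slopes. The optimal test has to learn the position and shape of such valleys from the data. Its analysis rests on the logarithmic Laplace transform, used as a change of variables as in Klartag (2006). A related duality between caps of a convex body and of its polar is developed by Arya et al.\ (2019).

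Section~\ref{sec2} introduces the graphical device and the test. Section~\ref{sec3} states their properties and the matching lower bounds. Apart from Lemma~\ref{lem1}, all results are proved in Section~\ref{sec4}.

\section{Methodology}\label{sec2}

Let $\Omega=[-\frac12,\frac12]^d$, let $B$ be the closed unit ball, and write $|K|$ for the volume of a set $K$. Sums and multiples of sets are meant in the sense of Minkowski. Fix $L\ge10d$ and let $\M$ be the class of convex $L$-Lipschitz functions $m:\Omega\to[-L,L]$. For $m\in\M$, $p\in\R^d$ and $a>0$ define
\begin{align*}
m^*(p)&=\max_{x\in\Omega}\{p\cdot x-m(x)\},\qquad G_p(x)=m(x)-p\cdot x+m^*(p),\\
Z_a(p)&=\{x\in\Omega:G_p(x)\le a\}.
\end{align*}
Let $x_m(p)$ be a minimizer of $G_p$. For almost all $p$ it is unique and equals $\nabla m^*(p)$, so $x_m$ is the inverse of the gradient of $m$.

We compare the functions over a ball of slopes, which we normalize to be $B$. The local shift and its distance from a constant are
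\[
\tau(p)=x_{m_2}(p)-x_{m_1}(p),\qquad
\Delta^2=\min_{c\in\R^d}\int_B|\tau(p)-c|^2dp .
\]
For testing, these slopes have to be attained away from the boundary. Let $\M_0$ consist of all $m\in\M$ for which every $p\in B$ is a subgradient at some point of $\frac12\Omega$. For $m_1,m_2\in\M_0$ the hypothesis is
\begin{equation}\label{H0}
H_0:\ \left\{\begin{array}{l}\text{there are $c\in\frac18\Omega$ and $b\in\R$ with}\\[2pt]
m_1(x)=m_2(x+c)+b\ \text{ for all }x\in\Omega\cap(\Omega-c).\end{array}\right.
\end{equation}
The following is a non-smooth version of Lemma 2.1 of Dette, Dhar and Wu (2019).

\begin{lemma}\label{lem1}
Let $m_1,m_2\in\M_0$. Under $H_0$ we have $\tau=c$ almost everywhere on $B$. Conversely, if $\tau=c$ almost everywhere on $B$, there is a $b$ such that $m_1(x)=m_2(x+c)+b$ whenever $m_1$ has a subgradient at $x$ in the interior of $B$.
\end{lemma}

{\it Proof.} Under $H_0$, a subgradient of $m_1$ at $x\in\frac12\Omega$ is a subgradient of $m_2$ at $x+c$. Conversely, $\tau=c$ implies $m_2^*(p)=m_1^*(p)+c\cdot p+b$ on $B$ for some $b$. If $p\in\partial m_1(x)$ is interior to $B$, then $x+c\in\partial m_2^*(p)$. Hence $m_2(x+c)=p\cdot(x+c)-m_2^*(p)=m_1(x)-b$. \hfill$\Box$

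\subsection{Graphical device}

Consider one sample and omit the index $s$. By John's theorem, for each convex body $K$ we can fix an affine map $T_K$ with $B\subset T_K^{-1}K\subset dB$. The \emph{$u$-cells} of $K$ are those images under $T_K$ of the cubes of the lattice $u\mathbb Z^d$ that are contained in $K$. Up to factors depending on $d$, there are at most $u^{-d}$ of them and each has volume $u^d|K|$. For a parallelepiped $Q\subset\Omega$ with centre $z_Q$ put
\[
\bar Y(Q)=\frac1{n|Q|}\sum_{i=1}^nY_i\mathbf 1_Q(X_i).
\]
Let $a_0=(L+2)\sqrt d$, so that $Z_{a_0}(p)=\Omega$ for $|p|\le2$. We call the numbers $a_0,a_0/2,a_0/4,\dots$ \emph{levels}, and put $\beta=(600d^2)^{-1}$.

\begin{algo}\label{alg1}\rm
Given $p\in2B$, start with $K_{a_0}(p)=\Omega$ and pass from level $a$ to level $a/2$ as follows.

(a) Give each $\beta$-cell $Q$ of $K_a(p)$ the score $\bar Y(Q)-p\cdot z_Q$.

(b) Let $H$ be the convex hull of the centres of the cells whose score exceeds the smallest score by at most $a/2$.

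(c) Put $K_{a/2}(p)=K_a(p)\cap\{H+8(H-H)\}$.

\noindent If $K_a(p)$ has empty interior, put $K_{a/2}(p)=K_a(p)$. Let $\hat x(p)$ be the centroid of $K_a(p)$ at the first level $a\le1/n$. For $\lambda\ge1$, let $\hat K^\lambda(p)$ be the set $K_a(p)$ at the first level with $na^2|K_a(p)|\le\lambda$.
\end{algo}

The sets $K_a(p)$ are nested non-empty polytopes. At each level only finitely many can occur, so they are jointly measurable in $p$ and the data. The graphical device is a plot of
\[
\hat\tau(p)=\hat x_2(p)-\hat x_1(p),\qquad p\in B,
\]
together with the pointwise confidence sets $\hat K_2^\lambda(p)-\hat K_1^\lambda(p)$. Under $H_0$ the plot should be nearly constant.

\subsection{Testing for a shift}\label{sec22}

Split each sample into four equal parts. Here and in Section~\ref{upper}, $n$ denotes the size of one part, which affects only constants. Define
\begin{equation}\label{rates}
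A_*=n^{-\frac2{2d+3}},\qquad
\rho_n=\begin{cases}n^{-2/9},&d=1,\\[2pt] n^{-\frac{6d+5}{2(2d+3)(3d+2)}},&d\ge2.\end{cases}
\end{equation}
Let $\Omega'=\frac34\Omega$, and let $\omega_0\in C^\infty(\R^d)$ be positive in the interior of $\frac78\Omega$ and zero elsewhere. The test uses two large constants $\lambda,\gamma$ and a small constant $\beta'=\beta'(d)$, specified in Section~\ref{upper}.

\begin{algo}\label{alg2}\rm\ 

(a) From the first parts compute $\hat\Gamma_s(c)=-n^{-1}\sum_iY_{i,s}\nabla\omega_0(X_{i,s}-c)$. Let $\hat c$ minimize $|\hat\Gamma_1(0)-\hat\Gamma_2(c)|$ over $c\in\frac18\Omega$.

(b) Construct spaces $V\subset L^2(\Omega')$ with weights $\pi$. For $d=1$ use a single space with $\pi=1$: the functions that are affine on each of $\lceil n^{2/9}\rceil$ equal subintervals. For $d\ge2$ use one space for each pair of levels $A,w\ge1/n$. Put
\begin{gather*}
t=nA^{d+1}w,\qquad \pi=\big(1+|\log(A/A_*)|\big)^{-2}\big(1+|\log t|\big)^{-2},\\
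\ell=\min\{\pi\rho_n^2,A/2\},\qquad u=\beta'\ell/A .
\end{gather*}
Independently of the data, draw slopes $q$ from a Poisson process on $2B$ with intensity $\lambda^2/(nA^{d+2})$. For each $q$, apply Algorithm~\ref{alg1} to the second part of each sample. \emph{Retain} $K=K_A(q)$ if $nA^2|K|\ge1$ and $\diam K\ge w$. Let $V$ be spanned by the constants and the indicators of the $u$-cells of the retained sets, where cells from sample 2 are translated by $-\hat c$.

(c) Let $(\varphi_l)$ be an orthonormal basis of $\{\varphi\in V:\int\varphi=0\}$, extended by zero outside $\Omega'$. From the parts $j=3,4$ compute
\[
\hat\theta_l^{(j)}=\frac1n\sum_{i}\big\{Y_{i,1}\varphi_l(X_{i,1})-Y_{i,2}\varphi_l(X_{i,2}-\hat c)\big\}.
\]
Reject $H_0$ if, for one of the spaces,
\begin{equation}\label{test}
T_V:=\sum_l\hat\theta_l^{(3)}\hat\theta_l^{(4)}>\frac\gamma n\Big(\frac{\dim V}{\pi}\Big)^{1/2}.
\end{equation}
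\end{algo}

\section{Asymptotic properties}\label{sec3}

\subsection{Basic assumptions}

\begin{assumption}\label{ass}\rm
The predictors $X_{i,s}$ are independent, uniformly distributed on $\Omega$, and independent of the array of errors. Moreover, $n^{-1}\sum_i\E e_{i,s}^2\le\sigma^2$ for $s=1,2$.
\end{assumption}

Nothing else is required of the errors, within or between the samples. All lower bounds hold already in the \emph{Gaussian case}, in which the errors are independent $\mathcal N(0,\sigma^2)$ variables. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $d,L,\sigma$.

\subsection{Properties of the graphical device}

Put $\nu_p(a)=na^2|Z_a(p)|$. This function increases continuously from $0$ to $\infty$. Define $a_n(p)$ and $r_n(m,p)$ by
\[
\nu_p(a_n(p))=1,\qquad r_n(m,p)=\diam Z_{a_n(p)}(p).
\]

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold, and let $m\in\M$, $p\in B$ and $n\ge1$.

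(a) $\E|\hat x(p)-x_m(p)|^2\lesssim r_n(m,p)^2$.

(b) Outside an event of probability $\lesssim1/\lambda$, the set $\hat K^\lambda(p)$ contains $x_m(p)$ and has diameter at most $34d\sqrt\lambda\,r_n(m,p)$.

(c) In the Gaussian case there is a convex $L$-Lipschitz function $\tilde m$ such that every estimator $\tilde x$ satisfies
\[
\max_{f\in\{m,\tilde m\}}\E_f|\tilde x-x_f(p)|^2\gtrsim r_n(m,p)^2.
\]
\end{theorem}

Thus the risk of $\hat x(p)$ at $m$ is, up to a constant, no larger than the minimax risk in the hardest two-point problem containing $m$. Applying the theorem to both samples gives the corresponding statements for $\hat\tau(p)$.

\begin{example}\rm
Write $x=(x_1,x')\in\R\times\R^{d-1}$. For all $p\in B$, the order of $r_n(m,p)$ is $n^{-1/(d+2)}$ for the cone $2|x|$, it is $n^{-1/(d+4)}$ for the paraboloid $4|x|^2$, and it is $n^{-1/(2d+3)}$ for the valley $8x_1^2+2|x'|$.
\end{example}

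At a single slope $r_n(m,p)$ need not tend to zero. On average over the slopes, the valley is the worst case.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold and let $n$ be sufficiently large.

(a) The local shift satisfies
\[
\sup_{m_1,m_2\in\M}\E\int_B|\hat\tau(p)-\tau(p)|^2dp\lesssim n^{-2/(2d+3)}.
\]

(b) There is an estimator $\hat p$ of the gradient with
\[
\sup_{m\in\M}\E\int_{\Omega/2}|\hat p(x)-\nabla m(x)|^2dx\lesssim n^{-2/(d+5)}.
\]
In the Gaussian case both bounds hold with $\gtrsim$ for every estimator.
\end{theorem}

In this sense the inverse gradient is easier to estimate than the gradient for $d=1$, equally hard for $d=2$, and harder for $d\ge3$.

\subsection{Optimality of the test}

\begin{theorem}\label{thm3}
Let $\alpha\in(0,1)$ and let $\rho_n$ be given by \eqref{rates}. There are positive constants $\lambda,\gamma,C^*,C_*$, depending only on $d,L,\sigma,\alpha$, such that the following holds for all sufficiently large $n$, with $m_1,m_2$ ranging over $\M_0$.

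(a) Under Assumption~\ref{ass}, the test \eqref{test} rejects with probability at most $\alpha$ if $H_0$ holds, and with probability at least $1-\alpha$ if $\Delta\ge C^*\rho_n$.

(b) In the Gaussian case every test, randomized or not, satisfies
\[
\sup_{m_1=m_2}\PP(\text{reject})+\sup_{\Delta\ge C_*\rho_n}\PP(\text{accept})\ge1-\alpha .
\]
\end{theorem}

\begin{remark}\rm
By part (b), knowing $c$ and $b$ does not improve the rate. For $d\ge2$ the testing exponent is the estimation exponent $1/(2d+3)$ multiplied by $1+1/(6d+4)$, so testing is only slightly easier than estimation. For $d=2$ the two exponents are $17/112$ and $16/112$. In the least favourable case the surfaces differ only along the floor of a valley, and this floor is narrower than the precision with which it can be located. For $d=1$ there is no transversal direction in which to hide it.
\end{remark}

\begin{remark}\rm
The robustness against dependence relies on the random design. We do not claim it for the equidistant design of Dette, Dhar and Wu (2019). Our constants are chosen for short proofs and are far too conservative for practical use, and we report no simulations.
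\end{remark}

\section{Appendix: Proofs}\label{sec4}

\subsection{Preliminaries}

We write $K\prec K'$ if $K$ is contained in a translate of $K'$, and omit $p$ when it is fixed. John's theorem gives $-K\prec dK$. By convexity of $G_p$, for $a\le a'$,
\begin{equation}\label{scale}
Z_a\subset Z_{a'}\prec(a'/a)Z_a,\qquad 4\nu(a)\le\nu(2a)\le2^{d+2}\nu(a).
\end{equation}
For convex bodies $K\prec K'$ we have
\begin{equation}\label{dv}
\frac{\diam K'}{\diam K}\lesssim\frac{|K'|}{|K|}.
\end{equation}
Indeed, assume $K\subset K'$ and use affine coordinates with $B\subset K\subset dB$. For $x\in K'$, the convex hull of $x$ and $B$ has volume $\gtrsim|x|$. Hence $K'\prec C_d(|K'|/|K|)K$, and this relation is affine invariant. Taking $K=(a/a_0)\Omega$ gives
\begin{equation}\label{thin}
\diam Z_a(p)\lesssim a^{1-d}|Z_a(p)|\qquad(a\le a_0,\ |p|\le2).
\end{equation}
Define $D_a(p)=Z_a(p)-Z_a(p)$ and the norm
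\[
\|v\|_{a,p}=a^{-1}\max\{v\cdot y:y\in D_a(p)\}.
\]
It is non-increasing in $a$ by \eqref{scale}. By John's theorem its unit ball has volume $\asymp a^d/|Z_a(p)|$.

\begin{proposition}\label{stab}
If $\|q-p\|_{a,p}\le\frac12$, then $Z_{a/2}(q)\subset Z_a(p)\subset Z_{3a/2}(q)$. In particular, $\frac12D_a(q)\subset D_a(p)\subset\frac32D_a(q)$.
\end{proposition}

{\bf Proof:} We use the identity $G_q(x)-G_q(y)=G_p(x)-G_p(y)-(q-p)\cdot(x-y)$. If $G_p(x)=a'>a$, take $y=x_m(p)$. Since $\|q-p\|_{a',p}\le\frac12$, we get $G_q(x)\ge a'/2>a/2$. This proves the first inclusion and shows that $x_m(q)\in Z_a(p)$. For $x\in Z_a(p)$, the choice $y=x_m(q)$ now gives $G_q(x)\le3a/2$. \hfill$\Box$

\begin{proposition}\label{bary}
For each $a>0$ there is a diffeomorphism $\xi_a$ from $\R^d$ onto the interior of $\Omega$, with symmetric Jacobian, that has the following properties.

(i) $v^\top\nabla\xi_a(p)v\asymp a\|v\|_{a,p}^2$ and $\det\nabla\xi_a(p)\asymp a^{-d}|Z_a(p)|^2$.

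(ii) For some $\kappa_0=\kappa_0(d)\in(0,1)$, each $x\in\xi_a(p)+\kappa_0D_a(p)$ lies in $Z_a(p)$ and satisfies $\|\xi_a^{-1}(x)-p\|_{a,p}\le\frac12$.

\noindent Moreover,
\begin{equation}\label{trace}
\int_{2B}(\diam Z_a(p))^2dp\lesssim a .
\end{equation}
\end{proposition}

{\bf Proof:} For $\epsilon>0$ let $\mu_p$ be the probability measure on $\Omega$ with density proportional to $e^{-G_p/\epsilon}$. By \eqref{scale}, for $k=0,1,2$,
\[
\int(G_p/\epsilon)^ke^{-G_p/\epsilon}\le\sum_{j\ge1}j^ke^{1-j}|Z_{j\epsilon}|\lesssim|Z_\epsilon|,\qquad \int e^{-G_p/\epsilon}\ge|Z_\epsilon|/e .
\]
Choose $\epsilon=a/C_d$ with $C_d$ large. Then $\int G_p\,d\mu_p\le a/2$ and $\int G_p^2\,d\mu_p\lesssim a^2$, and the density of $\mu_p$ is $\gtrsim1/|Z_a|$ on $Z_a$. Define
\[
\Lambda(p)=\epsilon\log\int_\Omega e^{(p\cdot x-m(x))/\epsilon}dx,\qquad\xi_a=\nabla\Lambda .
\]
Then $\xi_a(p)$ is the mean of $\mu_p$ and $\epsilon\nabla\xi_a(p)$ is its covariance matrix. Jensen's inequality gives $\xi_a(p)\in Z_{a/2}(p)$. The Hessian of $\Lambda$ is positive definite, and $q\mapsto\Lambda(q)-q\cdot x$ is coercive for interior points $x$. So $\xi_a$ is a diffeomorphism onto the interior.

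(i) By the lower bound on the density, applied on the John ellipsoid of $Z_a$, the variance of $v\cdot x$ under $\mu_p$ is $\gtrsim a^2\|v\|_{a,p}^2$. The reverse bound follows from $|v\cdot(x-x_m(p))|\le\max\{a,G_p(x)\}\|v\|_{a,p}$. Comparing the volumes of the unit balls gives the determinant.

(ii) Let $\|v\|_{a,p}=\frac12$. By Proposition~\ref{stab}, $\|v\|_{a,q}\ge\frac13$ for $q$ on the segment $[p,p+v]$. Hence (i) yields $v\cdot\{\xi_a(p+v)-\xi_a(p)\}\ge\kappa_0a$ for some $\kappa_0\in(0,1)$. For $x\in\xi_a(p)+\kappa_0D_a(p)$ it follows that $v\cdot\{\xi_a(p+v)-x\}>0$. The minimum of $\Lambda(q)-q\cdot x$ over $\|q-p\|_{a,p}\le\frac12$ is therefore attained at an interior point $q$. There $x=\xi_a(q)\in Z_{a/2}(q)\subset Z_a(p)$.

Finally, (i) gives $(\diam Z_a(p))^2\lesssim a\operatorname{div}\xi_a(p)$. Since $\xi_a$ is bounded, \eqref{trace} follows from the divergence theorem. \hfill$\Box$

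\medskip
We turn to Algorithm~\ref{alg1}. Call a level $a$ \emph{correct} for $p$ if
\[
Z_a(p)\subset K_a(p)\prec34d\,Z_a(p).
\]
Let $\mathcal E_a$ be the event that $a$ is correct and $a/2$ is not. The level $a_0$ is always correct. So if a level $A$ is not correct, then $\mathcal E_a$ occurs for some $a>A$.

\begin{proposition}\label{loc}
For $p\in2B$ and all levels $a,A$ we have $\PP(\mathcal E_a)\lesssim1/\nu_p(a)$ and $\PP(A\text{ is not correct})\lesssim1/\nu_p(A)$. Moreover,
\begin{equation}\label{count}
\int_{2B}\E\big[(\diam K_A(p))^2\,\mathbf 1\{nA^2|K_A(p)|\ge1\}\big]dp\lesssim A .
\end{equation}
\end{proposition}

{\bf Proof:} Put $\operatorname{err}(Q)=\bar Y(Q)-|Q|^{-1}\int_Qm-n^{-1}\sum_ie_i$. Given the errors, $n|Q|\operatorname{err}(Q)$ is a sum of independent centred variables. Parallelepipeds form a Vapnik--Chervonenkis class. For such a class, the second moment of the supremum is bounded by a constant times the sum of the second moments of the envelopes [see Pollard (1990), Section 7]. For a fixed set $R\subset\Omega$ this gives
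\begin{equation}\label{max}
\E\sup_{Q\subset R}|Q|^2\operatorname{err}(Q)^2\lesssim\frac1{n^2}\sum_i\E\,Y_i^2\mathbf 1_R(X_i)\lesssim\frac{|R|}n .
\end{equation}
If $a$ is correct, the $\beta$-cells of $K_a$ have volume $\gtrsim|Z_a|$. They lie in the deterministic set $R=\Omega\cap(Z_a+34dD_a)$, whose volume is $\lesssim|Z_a|$. Hence the probability that $a$ is correct and some cell has $|\operatorname{err}(Q)|>a/8$ is $\lesssim1/\nu(a)$.

Suppose that $a$ is correct and all cells have $|\operatorname{err}(Q)|\le a/8$. We show that $a/2$ is correct. Work in coordinates with $B\subset K_a\subset dB$. Then $Z_{a/4}$ contains a ball with some centre $z$ and radius $r=1/(136d)$. Up to a common constant, each score is within $a/8$ of the average of $G_p$ over the cell. Therefore all cells contained in $Z_{a/4}$ are selected in step (b), and there is at least one such cell. On every selected cell the average of $G_p$ is then at most $a$, so $H\subset Z_a$ by Jensen's inequality.

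If $y\in\frac12(z+Z_{a/4})$, the ball of radius $r/2$ around $y$ lies in $Z_{a/4}$. The point $y$ is a convex combination of the centres of lattice cubes that lie entirely within distance $2\beta\sqrt d\le r/2$ of $y$. Hence $y\in H$. It follows that $Z_a\prec8H$, and so $Z_a\subset H+8(H-H)$. Thus
\[
Z_{a/2}\subset K_{a/2}\subset9Z_a+8(-Z_a)\prec(9+8d)Z_a\prec34d\,Z_{a/2}.
\]
This proves the first bound. The second follows by summing over $a>A$ and using \eqref{scale}.

On $\mathcal E_a$ with $a>A$ we have $K_A\prec34dZ_a$. There the indicator in \eqref{count} vanishes unless $\nu(a)\gtrsim(a/A)^2$. The expectation is therefore $\lesssim\sum_{a\ge A}(A/a)^2(\diam Z_a)^2$, and \eqref{trace} gives \eqref{count}. \hfill$\Box$

\medskip
We next construct the functions used in the lower bounds. For small $A>0$ let
\[
F(x)=8x_1^2+2(A^2+|x'|^2)^{1/2}.
\]
Let $z_1,\dots,z_J$ be the points of $2\sqrt A\,\mathbb Z$ in $[-0.01,0.01]$, so that $J\asymp A^{-1/2}$. Introduce the local coordinates $y^{(j)}(x)=((x_1-z_j)/\sqrt A,\,x'/A)$. Fix a smooth function $\omega:\R^d\to[0,1]$ that is supported in the open unit ball and equals $1$ on $B/2$, and a small constant $\kappa>0$.

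For $d=1$ put $u=1$, $\psi^0_\vartheta=0$ and $\psi^1_\vartheta=\kappa\omega$. For $d\ge2$ fix a smooth function $\phi$ supported in the unit ball of $\R^{d-1}$, with $\int\phi=0$, $\|\nabla^2\phi\|\le1/8$ and $\phi(z)=\phi_0>0$ for $|z|\le\frac12$. For $0<u\le\kappa/100$ and $\vartheta=(\vartheta_0,\vartheta_1)\in\R^{d-1}\times\R^{d-1}$ with $|\vartheta_0|,|\vartheta_1|\le\kappa/100$, put
\begin{gather*}
\psi^0_\vartheta(y)=\kappa u\,\omega(y)\sqrt{1+|z|^2},\qquad
\psi^1_\vartheta(y)=\kappa u\,\omega(y)\phi(z)\cos(y_1/\sqrt u),\\
\text{where }z=(y'-\vartheta_0-y_1\vartheta_1)/u .
\end{gather*}
For parameters $\vartheta^j$ and signs $\eta_j=\pm1$ consider
\begin{equation}\label{family}
m=F+A\sum_{j=1}^J\big(\psi^0_{\vartheta^j}+\eta_j\psi^1_{\vartheta^j}\big)\circ y^{(j)} .
\end{equation}

\begin{proposition}\label{hard}
There is a $\kappa=\kappa(d)$ such that, for all small $A$, the functions \eqref{family} belong to $\M_0$. If $m_1,m_2$ are two of them with the same parameters $\vartheta^j$ and opposite signs for at least $J/8$ indices, then $\Delta^2\gtrsim Au$.
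\end{proposition}

{\bf Proof:} In local coordinates, $F/A$ is $8y_1^2+2(1+|y'|^2)^{1/2}$ plus an affine function of $y_1$. Its Hessian on $B$ is at least $\frac12I$. Write $\psi^0\pm\psi^1=\kappa\omega U$. The function $U$ and its gradient are bounded on $B$, uniformly in $u$ and $\vartheta$. For $d\ge2$, the second derivative of $U$ in a direction $(v_1,v')$ is non-negative where $|z|\ge1$. Where $|z|<1$, with $\zeta=(v'-v_1\vartheta_1)/\sqrt u$, it is at least
\[
\tfrac18|\zeta|^2-C|v_1||\zeta|-Cv_1^2\ge-C'v_1^2 .
\]
The Hessian of $\kappa\omega U$ is thus at least $-C''\kappa I$, and $m$ is convex for small $\kappa$. Also $|\nabla m-\nabla F|\lesssim\kappa$, and $m\to8x_1^2+2|x'|$ uniformly as $A\to0$. The inverse gradient of the limit on $B$ is $(p_1/16,0)$. Hence $m\in\M_0$.

Fix $p'$ with $|p'|\le\kappa/100$ and let $W_s(x_1)=\min_{x'}\{m_s(x_1,x')-p'\cdot x'\}$; for $d=1$ let $W_s=m_s$. The first coordinate of $x_{m_s}(p_1,p')$ is the generalized inverse of $W_s'$ at $p_1$. For $|x_1|\ge0.02$ both derivatives equal $16x_1$. So the first coordinate $\tau_1$ of $\tau$ vanishes for $\frac12\le|p_1|\le\frac34$. Computing the area between two monotone graphs in two ways gives
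\begin{equation}\label{area}
\int_{-1/2}^{1/2}|\tau_1(p_1,p')|\,dp_1=\int|W_1'-W_2'|\,dx_1 .
\end{equation}

Each index $j$ with opposite signs contributes $\gtrsim A\sqrt u$ to the right-hand side. This is clear for $d=1$. For $d\ge2$ fix $|y_1|\le\frac14$. On the sphere $|z|=\frac12$, the outward derivative of $m_s-p'\cdot x'$ with respect to $x'$ is at least $\kappa/\sqrt5-2|y'|-|p'|>0$. The minimum over $x'$ is therefore attained where $|z|\le\frac12$. There $\omega=1$ and $\phi=\phi_0$, so
\[
W_1-W_2=\pm2\kappa\phi_0Au\cos(y_1/\sqrt u),\qquad|y_1|\le\tfrac14 .
\]
This function has total variation $\gtrsim A\sqrt u$, as claimed.

Thus \eqref{area} is $\gtrsim\sqrt{Au}$. As $\tau_1$ vanishes for $\frac12\le|p_1|\le\frac34$, the same lower bound holds for $\int_{-3/4}^{3/4}|\tau_1-c_1|dp_1$, for every constant $c_1$. Apply the Cauchy--Schwarz inequality and integrate over $p'$. \hfill$\Box$

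\subsection{Proof of Theorem~\ref{thm1}}

(a) Note that $n^{-1/2}\le a_n\le a_0$, and let $A$ be the first level not exceeding $a_n$. If a level $a\ge A$ is correct, then $K_a$ contains both $\hat x$ and $x_m$. Proposition~\ref{loc} therefore gives
\[
\E|\hat x-x_m|^2\lesssim r_n^2+\sum_{a>a_n}\frac{(\diam Z_a)^2}{\nu(a)},
\]
where the sum runs over levels. Bound one factor $\diam Z_a$ by \eqref{scale} and the other by \eqref{dv}. This yields
\[
(\diam Z_a)^2\lesssim r_n^2\,\frac a{a_n}\,\frac{|Z_a|}{|Z_{a_n}|}=r_n^2\,\nu(a)\,\frac{a_n}a ,
\]
and the sum is $\lesssim r_n^2$.

(b) Let $\hat a$ be the level defining $\hat K^\lambda$. If it is not correct, then $\mathcal E_a$ occurs for some $a>\hat a$. For this level $na^2|K_a|>\lambda$, so $\nu(a)\gtrsim\lambda$. The total probability of these events is $\lesssim1/\lambda$. If $\hat a$ is correct, then $\nu(\hat a)\le\lambda$. Hence $\hat a\le\sqrt\lambda\,a_n$, and \eqref{scale} gives the claim.

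(c) Choose $z\in Z_{a_n}$ with $|z-x_m|\ge r_n/2$, and put
\[
\tilde m(x)=\max\{m(x),\ p\cdot x-m^*(p)+a_n+\epsilon|x-z|\}.
\]
For $0<\epsilon\le1$ this function is convex and $L$-Lipschitz, and $x_{\tilde m}(p)=z$. As $\epsilon\to0$, we have $\int(\tilde m-m)^2\to\int(a_n-G_p)_+^2\le1/n$. So for small $\epsilon$ the Kullback--Leibler divergence of the two models is at most $1/\sigma^2$. The two-point bound [Tsybakov (2009), Theorem 2.2] completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm2}}

\subsubsection{The local shift}

If $a_n(p)\le A_*$, then $r_n\le\diam Z_{A_*}(p)$. Otherwise \eqref{thin} gives $r_n\lesssim(nA_*^{d+1})^{-1}=A_*^{1/2}$. By \eqref{trace} we obtain $\int_Br_n^2\,dp\lesssim A_*$, and the upper bound follows from Theorem~\ref{thm1}(a).

For the lower bound, fix $m_1$. Let $m_2$ run through \eqref{family} with $A=\epsilon A_*$, with constant $u$ and with all $\vartheta^j=0$. There are at least $2^{J/8}$ sign vectors with mutual Hamming distances at least $J/8$. By Proposition~\ref{hard}, the corresponding local shifts have squared $L^2$ distances $\gtrsim A$. The Kullback--Leibler divergences are $\lesssim nJA^{d+3/2}=\epsilon^{d+3/2}J$. For a small constant $\epsilon$, Fano's method gives the claim [Tsybakov (2009), Lemma 2.9 and Theorem 2.5].

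\subsubsection{The gradient}

Fix a point $x\in\frac12\Omega$ at which $m$ is differentiable. Apply Algorithm~\ref{alg1}, with slope $0$, to the convex function
\[
G(y)=m(x+y/2)+m(x-y/2)-2m(x),\qquad y\in\Omega,
\]
using the scores $\bar Y(x+Q/2)+\bar Y(x-Q/2)$. Let $S_a=\{G\le a\}$ and $\tilde\nu(a)=na^2|S_a|$. Let $R_a$ be $a$ divided by the inradius of the symmetric set $S_a$, so that $R_a\lesssim1$. The proof of Proposition~\ref{loc} shows $\PP(\mathcal E_a)\lesssim1/\tilde\nu(a)$.

Let $v_1,\dots,v_d$ be the columns of the linear part of $T_{K_a}$, divided by $200d^2$, and let $Q=\sum_i[0,1]v_i$. Define
\[
\mathcal B_a=\big\{p:\ |p\cdot v_i-\bar Y(x+v_i+Q)+\bar Y(x+Q)|\le2a\text{ for all }i\big\},
\]
with $\mathcal B_a=\R^d$ if $K_a$ has empty interior. Intersect $LB$ successively with $\mathcal B_{a_0},\mathcal B_{a_0/2},\dots$, down to the first level $a\le1/n$. Let $\hat p(x)$ be the point of least norm in the last non-empty intersection.

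If $a$ is correct, then $\diam\mathcal B_a\lesssim R_a$, and the sets $Q$ and $v_i+Q$ lie in $S_a/2$ and have volume $\gtrsim|S_a|$. On $x+S_a/2$ the function $m$ exceeds its tangent plane at $x$ by at most $a$. By \eqref{max}, the probability that $a$ is correct and $\nabla m(x)\notin\mathcal B_a$ is $\lesssim1/\tilde\nu(a)$. Let $a$ be the first level at which this event or $\mathcal E_a$ occurs, or the last level if there is none. All earlier sets $\mathcal B_{a'}$ contain $\nabla m(x)$, so the error is $\lesssim R_a$. The last level has $\tilde\nu\le1$, and hence
\begin{equation}\label{grad}
\E|\hat p(x)-\nabla m(x)|^2\lesssim\sum_aR_a^2\min\{1,1/\tilde\nu(a)\}.
\end{equation}

Let $p=\xi_a^{-1}(x)$. Since $x\in Z_a(p)\cap\frac12\Omega$, we have $|p|\le L+4a_0$. Proposition~\ref{bary}(ii) gives $S_a\supset\kappa_0D_a(p)$, and part (i) then gives
\[
R_a^2\lesssim a\operatorname{div}\xi_a^{-1}(x),\qquad|S_a|^{-2}\lesssim a^{-d}\det\nabla\xi_a^{-1}(x).
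\]
Integrating over $\frac12\Omega$, we find $\int R_a^2\lesssim a$ and $\int\tilde\nu(a)^{-2}\lesssim n^{-2}a^{-d-4}$. By the Cauchy--Schwarz inequality, the integral of \eqref{grad} is
\[
\lesssim\sum_a\min\{a,\ n^{-1}a^{-(d+3)/2}\}\lesssim n^{-2/(d+5)} .
\]

For the lower bound let $A=\epsilon n^{-2/(d+5)}$. Let $z_j$ run through the $J\asymp A^{-(d-1)/2}$ points of $2\sqrt A\,\mathbb Z^{d-1}$ with norm at most $1/8$. For small $\kappa$ the functions
\[
(A^2+x_1^2)^{1/2}+|x'|^2+\kappa A\sum_j\eta_j\,\omega\big(x_1/A,(x'-z_j)/\sqrt A\big)
\]
belong to $\M$. Changing one sign changes the gradient only on the corresponding ellipsoid, by a squared $L^2$ norm $\gtrsim A^{(d+1)/2}$. The Kullback--Leibler divergence is $\lesssim nA^{(d+5)/2}=\epsilon^{(d+5)/2}$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] gives a risk $\gtrsim JA^{(d+1)/2}\asymp A$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm3}}

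\subsubsection{Proof of part (a)}\label{upper}

Constants may now also depend on $\alpha$. We condition on all errors. Outside an event of probability $\alpha/10$, their mean squares in all parts are $\lesssim1$. The preceding results then apply conditionally, and the four parts are independent. On $\Omega'$ put
\[
f=m_1,\qquad g=m_2(\cdot+\hat c)+b',\qquad h=f-g,
\]
where $b'$ is chosen so that $\int_{\Omega'}h=0$. Let $\Pi_V$ be the orthogonal projection of $L^2(\Omega')$ onto $V$. Given $\hat c$ and $V$, the vectors $\hat\theta^{(3)},\hat\theta^{(4)}$ are independent with mean $(\langle h,\varphi_l\rangle)_l$. Their covariance matrices have norm $\lesssim1/n$. Hence
\begin{equation}\label{mom}
\E T_V=\|\Pi_Vh\|^2,\qquad\operatorname{Var}T_V\lesssim\frac{\|\Pi_Vh\|^2}n+\frac{\dim V}{n^2}.
\end{equation}

\paragraph{The level.}
The mean of $\hat\Gamma_s(c)$ is $\Gamma_{m_s}(c)$, where $\Gamma_m(c)=\int\omega_0(x)\nabla m(x+c)dx$. The Jacobian $\nabla\Gamma_m(c)=\int m(x)\nabla^2\omega_0(x-c)dx$ is continuous on the compact set $\M_0\times\frac18\Omega$, where $\M_0$ carries the supremum norm. It is also positive definite. Otherwise $\partial_v^2m=0$ on a convex neighbourhood of $\frac12\Omega$, for some unit vector $v$. The Hessian of $m$ is a positive semidefinite matrix measure, so $\partial_vm$ would be constant there. This is impossible, because both $v$ and $-v$ occur as subgradients in $\frac12\Omega$. By compactness, $|\Gamma_m(c)-\Gamma_m(c')|\gtrsim|c-c'|$.

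Each derivative of $\hat\Gamma_s-\Gamma_{m_s}$ of order at most $d$ has second moment $\lesssim1/n$. Sobolev's inequality gives $\E\sup_c|\hat\Gamma_s(c)-\Gamma_{m_s}(c)|^2\lesssim1/n$. Under $H_0$ we have $\Gamma_{m_1}(0)=\Gamma_{m_2}(c)$, and so $\E|\hat c-c|^2\lesssim1/n$. Thus $\|h\|^2\lesssim1/n$ outside an event of probability $\alpha/10$. By \eqref{mom}, for large $\gamma$ each space then rejects with probability $\lesssim\pi/\gamma^2$. The weights $\pi$ have a bounded sum, so the level is at most $\alpha$ for large $\gamma$.

\paragraph{Reduction of the power statement.}
Let $\Delta\ge C^*\rho_n$ and condition on $\hat c$. If some space satisfies
\begin{equation}\label{goal}
\|\Pi_Vh\|^2\ge\frac{2\gamma}n\Big(\frac{\dim V}\pi\Big)^{1/2},
\end{equation}
then by \eqref{mom} the test accepts with probability $\lesssim1/\gamma$. Fix $\gamma$ large. It suffices to prove that \eqref{goal} holds with probability at least $1-\alpha/2$.

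Put $\delta(p)=|\tau(p)-\hat c|$, so that $\int_B\delta^2\ge\Delta^2$. We attach $f$ or $g$ to the objects of Section~\ref{sec2}; those of $g$ are the objects of $m_2$ translated by $-\hat c$. We claim that for almost every $p\in B$ with $\delta(p)>0$ there are a function in $\{f,g\}$, called the \emph{witness}, and a level $a=a(p)$, such that the set $Z_a(p)$ of the witness satisfies
\begin{equation}\label{wit}
Z_a(p)\subset\Omega',\qquad\diam Z_a(p)\asymp\delta(p),\qquad|h|\ge a\ \text{ on }Z_a(p).
\end{equation}
To see this, assume that the minimizers $x_f,x_g$ are unique. They lie in $\frac58\Omega$ and have distance $\delta\le\sqrt d$. Choose $a_f,a_g$ such that $Z^f_{a_f}$ and $Z^g_{a_g}$ have diameter $\delta/(16\sqrt d)$. Both sets lie in $\Omega'$. By symmetry assume $a_f\ge a_g$. The distance of $Z^g_{a_g}$ from $x_f$ is at least $15\diam Z^f_{a_f}$, so convexity gives $G^f\ge15a_f$ on $Z^g_{a_g}$. Write $h=G^f-G^g+k$ with a constant $k$. If $k\le-2a_f$, then $h\le-a_f$ on $Z^f_{a_f}$. Otherwise $h\ge12a_f\ge a_g$ on $Z^g_{a_g}$. Rounding down to a level proves \eqref{wit}.

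\paragraph{The case $d=1$.}
Let $P$ be the set of slopes with a given witness and a given level $a$. Then $|h|\ge a$ on $\xi_a(P)$, and Proposition~\ref{bary} gives $a|\xi_a(P)|\gtrsim\int_P\delta^2$. The levels not exceeding $|h(x)|$ sum to at most $2|h(x)|$. Summing over witnesses and levels gives $\int|h|\gtrsim\Delta^2$. (This is a local form of an inequality of Rio (2009) between the Wasserstein and Zolotarev distances.)

On each subinterval $I$, the integral of $|h-\Pi_Vh|$ is at most $|I|^2$ times the variation of $h'$ on $I$. So $\int|h-\Pi_Vh|\lesssim n^{-4/9}$. For large $C^*$ we obtain $\|\Pi_Vh\|^2\gtrsim(C^*)^4n^{-8/9}$, which implies \eqref{goal}.

\paragraph{The case $d\ge2$: choice of the space.}
From now on the objects at $p$ are those of its witness. Let $A(p)$ be the smallest level with $\nu_p(A)\ge\lambda$. Let $w(p)$ be the largest level not exceeding $\diam Z_{A(p)/2}(p)$. Both are at least $1/n$ for large $n$. By \eqref{scale} and \eqref{thin},
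\begin{equation}\label{class}
\lambda\le\nu_p(A)\lesssim\lambda,\qquad\diam Z_A(p)\le4w,\qquad t\lesssim\min\{\lambda,nA^{d+1}\}.
\end{equation}
Partition the slopes according to the witness and the pair $(A,w)$. Since the weights have a bounded sum, one class satisfies $\int\delta^2\gtrsim\pi\Delta^2$. Fix this class and the space $V$ belonging to $(A,w)$. By \eqref{wit} and \eqref{trace}, the slopes with $a(p)<\pi\rho_n^2$ contribute $\lesssim\pi\rho_n^2$ to the integral. For large $C^*$, the remaining set $P$ still satisfies $\int_P\delta^2\gtrsim\pi\Delta^2$.

Call $p\in P$ \emph{covered} if some retained set $K$ of the witness satisfies
\begin{equation}\label{cov}
Z_{A/2}(p)\subset K\prec68d\,Z_A(p).
\end{equation}
The set $\{q:\|q-p\|_{A/2,p}\le1/a_0\}$ lies in $2B$, because $\|v\|_{A/2,p}\ge|v|/a_0$. By \eqref{class} its volume is $\gtrsim nA^{d+2}/\lambda$. So it contains a Poisson point $q$, except with probability $\lesssim1/\lambda$. Proposition~\ref{stab} gives $Z_{A/2}(p)\subset Z_A(q)\prec2Z_A(p)$, and in particular $\nu_q(A)\ge2^{-d}\lambda$. By Proposition~\ref{loc}, the level $A$ is correct for $q$, except with probability $\lesssim1/\lambda$. In that case $K_A(q)$ satisfies \eqref{cov}, and it is retained if $\lambda\ge2^d$.

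Let $P'$ be the set of covered slopes. By Markov's inequality we can fix $\lambda$ so large that
\[
\int_{P'}\delta^2\ge\frac12\int_P\delta^2\gtrsim\pi\Delta^2
\]
with probability at least $1-\alpha/10$. From here on constants may depend on $\lambda$. By \eqref{count}, the expected number of retained sets is $\lesssim(nA^{d+2})^{-1}\min\{1,A/w^2\}$. Each has $\lesssim(A/\ell)^d$ cells, and at least one is retained if $P'\neq\emptyset$. So outside a further event of probability $\alpha/10$,
\begin{equation}\label{dim}
\dim V\lesssim\ell^{-d}\min\{n^{-1}A^{-2},\ nA^{2d+1}t^{-2}\}.
\end{equation}

\paragraph{The case $d\ge2$: the signal.}
For $p\in P'$ let $\tilde a=\min\{a(p),A/2\}$, so that $\tilde a\ge\ell$. Choose $K$ as in \eqref{cov}. Let $Q(p)$ be the image under $T_K$ of a cube of $u\mathbb Z^d$, chosen to contain $\xi_{\tilde a}(p)$. With $\beta'=\kappa_0/(34d^{3/2})$ we have
\begin{equation}\label{small}
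Q(p)-Q(p)\subset34d^{3/2}uD_A(p)\subset\kappa_0D_{\tilde a}(p).
\end{equation}
By Proposition~\ref{bary}(ii), $Q(p)\subset Z_{\tilde a}(p)\subset K\cap\Omega'$. Hence $\mathbf 1_{Q(p)}\in V$. On $Q(p)$ we have $|h|\ge a(p)$, and $h$ has a constant sign $\eta(p)$. Define
\[
v(x)=\int_{P'}\eta(p)\,a(p)\,\frac{\mathbf 1_{Q(p)}(x)}{|Q(p)|}\,\det\nabla\xi_{\tilde a}(p)\,dp ,
\]
which is an element of $V$.

We claim that $|v|\lesssim|h|$. Fix $x$ and a level $a$, and consider the slopes with $a(p)=a$ and $x\in Q(p)$. Such slopes exist only if $a\le|h(x)|$. Let $q=\xi_{\tilde a}^{-1}(x)$, which does not depend on $p$. By \eqref{small} and Proposition~\ref{bary}(ii),
\[
\|q-p\|_{A,p}\le\|q-p\|_{\tilde a,p}\le\tfrac12 .
\]
Proposition~\ref{stab} then shows that $|Q(p)|\gtrsim u^d|D_A(q)|$ and $\xi_{\tilde a}(p)\in x+51d^{3/2}uD_A(q)$. Since $\xi_{\tilde a}$ is injective, a change of variables bounds the contribution of these slopes to $|v(x)|$ by a constant times $a$. Summing over the levels $a\le|h(x)|$ proves the claim.

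As $vh\ge0$, we obtain $\|v\|^2\lesssim\langle v,h\rangle$. Therefore
\[
\|\Pi_Vh\|^2\ge\frac{\langle v,h\rangle^2}{\|v\|^2}\gtrsim\langle v,h\rangle\gtrsim\int_{P'}a(p)^2\,\tilde a^{-d}\,|Z_{\tilde a}(p)|^2dp .
\]
Apply \eqref{dv} to $(\tilde a/A)Z_A\prec Z_{\tilde a}$. Using \eqref{class} and $\diam Z_{\tilde a}\gtrsim(\tilde a/a)\delta$, we get
\[
a|Z_{\tilde a}|\gtrsim a\Big(\frac{\tilde a}A\Big)^{d-1}|Z_A|\,\frac{\diam Z_{\tilde a}}w\gtrsim\frac{\tilde a^d\delta}t .
\]
Consequently,
\begin{equation}\label{signal}
\|\Pi_Vh\|^2\gtrsim\ell^d\pi\Delta^2/t^2 .
\end{equation}

In view of \eqref{dim}, \eqref{signal} and $t\lesssim1$, assertion \eqref{goal} holds for large $C^*$ once we show
\begin{equation}\label{last}
\frac{t^2}{\pi^3\ell^{3d}}\min\{n^{-3}A^{-2},\ n^{-1}A^{2d+1}\}\lesssim\rho_n^4 .
\end{equation}
At $A=A_*$ both terms in the minimum equal $\rho_n^{6d+4}$. If $\ell=\pi\rho_n^2$, the left-hand side is therefore at most
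\[
\rho_n^4\,\pi^{-3d-3}\,t^2\min\{A/A_*,A_*/A\}^2\lesssim\rho_n^4 ,
\]
by the definition of $\pi$. If $\ell=A/2$, put $y=nA^{d+1}$ and recall that $t\lesssim\min\{1,y\}$. The left-hand side is then
\[
\lesssim\pi^{-3}n^{-2/(d+1)}y^{2/(d+1)}\min\{y,1/y\}\lesssim(\log n)^{12}n^{-2/(d+1)} .
\]
This is $o(\rho_n^4)$, because $(6d+5)(d+1)<(2d+3)(3d+2)$. Thus \eqref{last} holds, and part (a) is proved.

\subsubsection{Proof of part (b)}

We use the second moment method [see Ingster and Suslina (2003)], with mixtures under both hypotheses. Assume $\sigma=1$, which affects only constants. For a small constant $\epsilon>0$ take, in \eqref{family},
\[
A=\epsilon n^{-4/9}\quad(d=1),\qquad A=A_*,\ \ u=\epsilon A^{1/(6d+4)}\quad(d\ge2).
\]
Draw all $\vartheta^j$ and $\eta_j$ independently and uniformly, and let $m_1$ be the resulting function. Under the first prior let $m_2=m_1$. Under the second, obtain $m_2$ from $m_1$ by reversing all signs. In the latter case Proposition~\ref{hard} gives $\Delta^2\gtrsim Au=\epsilon\rho_n^2$. It remains to show that the two mixtures are close in total variation.

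We may give the samples independent Poisson sizes with mean $2n$, since both then exceed $n$ with probability tending to one. The observations in the $J$ ellipsoids $\{y^{(j)}\in B\}$ are now independent under both mixtures. The remaining observations are independent of them and have the same law in both cases. If $\chi^2$ is the divergence for one ellipsoid, the total divergence is $(1+\chi^2)^J-1$. So it suffices to make $J\chi^2$ small.

Subtract $F$ and use local coordinates. The predictors of one sample form a Poisson process on $B$ with intensity $N=2nA^{d-1/2}$, and $NA^2\le2$. With $\psi=\psi^0_\vartheta+\eta\psi^1_\vartheta$, the likelihood relative to the zero regression function is
\[
\mathcal L_{\vartheta,\eta}=\prod_i\exp\{A\psi(y_i)Y_i-A^2\psi(y_i)^2/2\}.
\]
The mixture densities $p_0,p_1$ of the two samples satisfy
\[
p_0-p_1=\tfrac12\E_\vartheta\big[(\mathcal L_{\vartheta,1}-\mathcal L_{\vartheta,-1})^{\otimes2}\big],\qquad p_0\ge\bar{\mathcal L}^{\otimes2},
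\]
where $\bar{\mathcal L}=\exp\E_{\vartheta,\eta}\log\mathcal L_{\vartheta,\eta}$ and the inequality is Jensen's.

Let $\bar\psi(y)$ and $\varsigma(y)$ be the prior mean and variance of $\psi(y)$, and let a tilde denote an independent copy. Under the reference measure, the expectation of $\mathcal L_{\vartheta,\eta}\mathcal L_{\tilde\vartheta,\tilde\eta}/\bar{\mathcal L}$ is $\exp\Psi_{\eta\tilde\eta}$, where
\[
\Psi_{\eta\tilde\eta}=N\int_B\Big(\exp\big[A^2\{(\psi-\bar\psi)(\tilde\psi-\bar\psi)+\varsigma/2\}\big]-1\Big)dy .
\]
Write $\Psi_{\eta\tilde\eta}=g_0+\eta g_1+\tilde\eta g_2+\eta\tilde\eta g_3$. All four coefficients are $\lesssim NA^2$ in absolute value, and
\[
\tfrac14\sum_{\eta,\tilde\eta}\eta\tilde\eta\,e^{\Psi_{\eta\tilde\eta}}=e^{g_0}(\sinh g_1\sinh g_2\cosh g_3+\cosh g_1\cosh g_2\sinh g_3).
\]
It follows that
\begin{equation}\label{chi}
\chi^2\le\tfrac14\E\Big(\sum_{\eta,\tilde\eta}\eta\tilde\eta\,e^{\Psi_{\eta\tilde\eta}}\Big)^2\lesssim\E(g_1^2g_2^2+g_3^2).
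\end{equation}
For $d=1$ this gives $J\chi^2\lesssim n^2A^{9/2}=\epsilon^{9/2}$, as required.

For $d\ge2$ we have $NA^2=2$. Up to errors of order $A^2$,
\[
g_1=2\langle\psi^1_\vartheta,\psi^0_{\tilde\vartheta}-\bar\psi\rangle,\qquad
g_2=2\langle\psi^0_\vartheta-\bar\psi,\psi^1_{\tilde\vartheta}\rangle,\qquad
g_3=2\langle\psi^1_\vartheta,\psi^1_{\tilde\vartheta}\rangle .
\]
We claim that every fixed $H\in L^2(B)$ satisfies
\begin{equation}\label{xray}
\E_\vartheta\langle\psi^1_\vartheta,H\rangle^2\lesssim u^{2d+1}\|H\|^2 .
\end{equation}
This is an application of the Fourier slice theorem. Put $H_1(y)=H(y)\omega(y)\cos(y_1/\sqrt u)$. As a function of $\vartheta_0\in\R^{d-1}$, the inner product has a Fourier transform of modulus
\[
\kappa u^d\,|\hat\phi(u\zeta)|\,|\hat H_1(-\vartheta_1\cdot\zeta,\zeta)| .
\]
Since $\int\phi=0$, we have $|\hat\phi(u\zeta)|^2\lesssim u|\zeta|$. The density of $\vartheta_1\cdot\zeta$ is $\lesssim1/|\zeta|$, and that of $\vartheta_0$ is bounded. Plancherel's identity, applied first in $\vartheta_0$ and then to $H_1$, gives \eqref{xray}.

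The function $\psi^1_\vartheta$ has size $\lesssim u$ and is supported in a tube of volume $\lesssim u^{d-1}$. Together with \eqref{xray} this yields
\[
\E g_1^2\lesssim u^{2d+1}+A^4,\qquad|g_2|\lesssim u^d+A^2,\qquad\E g_3^2\lesssim u^{3d+2}+A^4 .
\]
By \eqref{chi}, $J\chi^2\lesssim A^{-1/2}(u^{3d+2}+A^4)=\epsilon^{3d+2}+o(1)$. Choosing $\epsilon$ small completes the proof of Theorem~\ref{thm3}. \hfill$\Box$

\section*{References}
\begin{small}
\begin{description}\setlength{\itemsep}{0pt}
\item Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M. and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.} 23, 213--240.
\item Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
\item Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. \emph{Ann. Statist.} 52. arXiv:2305.00164.
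\item Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 423--456.
\item Collier, O. (2012). Minimax hypothesis testing for curve registration. \emph{Electron. J. Stat.} 6, 1129--1154.
\item Collier, O. and Dalalyan, A. S. (2015). Curve registration by nonparametric goodness-of-fit testing. \emph{J. Statist. Plann. Inference} 162, 20--42.
\item Dette, H., Dhar, S. S. and Wu, W. (2019). Identifying shifts between two regression curves. arXiv:1908.04328.
\item Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. \emph{Ann. Statist.} 2, 267--277.
\item Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
\item H\"ardle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. \emph{Ann. Statist.} 18, 63--89.
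\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.} 16, 1274--1290.
\item Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.
\item Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.
\item Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 802--817.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{description}
\end{small}
\end{document}
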